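\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ic}{\mathcal I}
\newcommand{\vv}{\mathfrak v}
\newcommand{\pp}{\mathfrak p}
\newcommand{\ud}{\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{\Large How Many Pending Orders Are Enough?\\ Sharp Rates for Impulse Control with Priority Fees and Stochastic Delays}
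\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixed control framework of Bergault, Hafsi and S\'anchez-Betancourt, an agent sends orders to $N$ priority levels, each executed by its own Poisson clock, and may hold at most $K$ pending orders. We determine how much value this cap can cost when orders of the same level are netted at execution. For bounded Lipschitz data and a positive fee on every order, the loss is at most $Ce^{-cK^2}$ if $N=1$ and at most $C^KK^{-K/(N-1)}$ if $N\ge2$. Without per-order fees it is $O(K^{-1/2})$, and it is $O(K^{-1})$ if the data also have Lipschitz derivatives in the state. One-dimensional, uniformly elliptic examples attain all four bounds, up to the values of the constants. We then study trading between a centralized (CEX) and a decentralized (DEX) exchange, with a linearized pool and unrestricted order sizes. When the fees are zero or of order $K^{-2}$, we identify the exact first-order loss. In the latter case it vanishes if and only if $K$ is at least an explicit critical number.
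\end{abstract}

\noindent\textbf{Keywords:} impulse control with delay, pending orders, priority fees, convergence rates, lower bounds, automated market makers.

\section{Introduction}

An order sent to a decentralized exchange is executed after a random delay, and the market moves while it waits. Bergault, Hafsi and S\'anchez-Betancourt \cite{BHS} model this with $N$ priority levels. Each level has a fee and a Poisson clock, and when a clock rings, the volume pending on its level is executed. They allow up to $K$ orders to be pending at once and characterize the value $v_K$ through a system of quasi-variational inequalities. The system has one equation for each of the $\binom{K+N}{N}$ ways to spread at most $K$ orders over the levels. It therefore matters how far the value can be improved by raising $K$, a question that \cite{BHS} does not address.

The question has content even for $K>N$. A second order on a level does not speed up execution, but it \emph{amends} the pending volume. Each amendment occupies one of the $K$ slots until the clock of that level rings. The cap is thus a budget of revisions, shared by the levels and refilled at random times.

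Our mathematical contribution is the worst-case order of the loss $v_\infty-v_K$, where $v_\infty$ is the value without a cap. For bounded Lipschitz data the answer is as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Regime & Loss & Cap needed for a loss of at most $\varepsilon$\\
\midrule
positive fees, $N=1$ & $e^{-\Theta(K^2)}$ & $\Theta\big(\sqrt{\log(1/\varepsilon)}\big)$\\[2pt]
positive fees, $N\ge2$ & $e^{O(K)}K^{-K/(N-1)}$ & $(N-1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$\\[2pt]
no fees, $C^{1,1}$ data & $\Theta(K^{-1})$ & $\Theta(\varepsilon^{-1})$\\[2pt]
no fees & $\Theta(K^{-1/2})$ & $\Theta(\varepsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

Each entry is an upper bound for every model in its class and is attained by an example. The first two rows show that the two features introduced in \cite{BHS}, several levels and several pending orders, interact. With one level, only the diffusion can make a pending order stale. With several, an execution on one level can force an amendment on each of the other $N-1$ levels. This changes the rate and accounts for the exponent $1/(N-1)$.

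On the financial side, we consider the CEX-DEX problem of \cite{BHS} with a linearized pool and unrestricted order sizes. For fees that are zero or of order $K^{-2}$, we prove that $K(v_\infty-v_K)$ converges. The limit is given by a problem of allocating amendment rates to the levels, in which the clocks are the only source of randomness. It is explicit when $N=1$ and there are no fees. For any $N$ and positive fees of order $K^{-2}$, it is zero exactly when $K$ is at least the number $K^\star$ in \eqref{eq:Kstar}.

The closest work is \cite{BHS}, which extends the model of \cite{CS} with one pending order. Several pending orders with a deterministic delay appear in \cite{BP,OS08}, and \cite{Hedge} lets a trader revise the fee and the hedge of a single pending transaction. We know of no earlier rate in $K$ for the model of \cite{BHS}. Our benchmark without fees is a control problem with Poisson intervention times, of the type studied in \cite{Wang}. For undelayed impulse control it is classical to cap the \emph{total} number of interventions, and geometric convergence is known in stationary settings \cite{HJ}; see also \cite{OSbook}.

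Two ingredients of our proofs are borrowed. The lower bounds without fees use the argument, familiar from free-knot approximation \cite{CMR}, that a step function with $K$ jumps cannot follow Brownian motion more closely than $K^{-1/2}$. The band rules, the constant $1/6$ and the quartic test function used for the CEX-DEX problem come from optimal sampling, discrete hedging and small fixed costs \cite{AMS,CRT,Fuk,RMB}. Those works limit or charge the number of interventions. Here the constraint is pathwise, shared by several levels, and released at random times.

Section \ref{sec:form} sets up the problem, Section \ref{sec:rates} states the sharp rates, and Section \ref{sec:cex} treats the CEX-DEX problem. The longer proofs are in the appendices.

\paragraph*{Notation.} We write $|\cdot|$ for the Euclidean norm, $e_1,e_2$ for the canonical basis of $\R^2$, and $y^\pm=\max(\pm y,0)$. The positive constants $c$ and $C$ may change from line to line. They may depend on the model, but never on $K$ or on the strategy.

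\section{Problem Formulation}\label{sec:form}

Fix a horizon $T>0$. Let $(\Gc_t)$ be the augmented filtration of a Brownian motion $W$ and of independent Poisson processes $N^1,\dots,N^N$ with intensities $\ell_i>0$. A jump of $N^i$ is called a \emph{ring} of clock $i$. We set $\Lambda=\sum_i\ell_i$ and $\bar N=\sum_iN^i_T$.

A strategy is a pair $\alpha=(\nu,(\tau_n,I_n,\xi_n)_{n\ge1})$. The process $\nu$ is real-valued and progressively measurable. The $\tau_n$ are nondecreasing stopping times in $[0,T)\cup\{\infty\}$, of which almost surely finitely many are finite. The level $I_n$ and the signed size $\xi_n$ are $\Gc_{\tau_n}$-measurable. Order $n$ is executed at the first ring $\tilde\tau_n$ of clock $I_n$ strictly after $\tau_n$, and it is pending on $[\tau_n,\tilde\tau_n)$. The volume pending on level $i$ is
\[
\vv^i_t=\sum_n\xi_n\one_{\{I_n=i,\ \tau_n\le t<\tilde\tau_n\}} .
\]
After every order, this volume must lie in a bounded interval, normalized to $\Uc=[-1,1]$. The state $X\in\R^d$ starts at $x_0$ and follows
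\[
\ud X_t=\ud Y_t+\sum_{i=1}^N\big(\Gamma(t,X_{t-},\vv^i_{t-})-X_{t-}\big)\ud N^i_t,
\qquad \ud Y_t=b(t,X_t,\nu_t)\ud t+\sigma(t,X_t,\nu_t)\ud W_t .
\]
Each order executed on level $i$ pays a fee $\pp_i\ge0$, and the performance criterion is
\begin{equation}\label{eq:J}
J(\alpha)=\E\Big[\int_0^Tf(t,X_t,\nu_t)\ud t+g(X_T)-\sum_i\int_0^Tc_i(t,X_{t-},\vv^i_{t-})\ud N^i_t-\sum_{\tilde\tau_n\le T}\pp_{I_n}\Big].
\end{equation}
We let $v_K$ be the supremum of $J$ over the strategies that never have more than $K$ pending orders, and $v_\infty$ its supremum over all strategies.

\begin{assumption}
Condition \textup{(H1)} holds in Sections \ref{sec:form} and \ref{sec:rates}. Condition \textup{(H2)} is used only where stated.
\begin{itemize}
\item[\textup{(H1)}] The maps $b,\sigma,f,g,c_i$ are bounded and continuous. These maps and $\Gamma$ are Lipschitz in $(t,x,\xi)$, uniformly in the value of $\nu$. Moreover $\Gamma(t,x,0)=x$ and $c_i(t,x,0)=0$.
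\item[\textup{(H2)}] The same maps are differentiable in $x$, and their derivatives are Lipschitz in $x$, uniformly in the other variables.
\end{itemize}
\end{assumption}

\begin{remark}
Applying $\Gamma$ and $c_i$ to the net volume of a level is the convention of the execution operator in the quasi-variational inequalities of \cite{BHS}, and all our results rely on it. We bound the volume of each level, whereas \cite{BHS} bounds each order and the sum over the levels. Our boundedness and Lipschitz conditions are stronger than theirs, but we need neither ellipticity nor a sign for $c_i$. Their standing assumptions correspond to $\pp=0$, and their application has $\pp_i>0$.
\end{remark}

By compensation and the lack of memory of the clocks,
\begin{equation}\label{eq:Jcomp}
J(\alpha)=\E\Big[\int_0^T\Big(f(t,X_t,\nu_t)-\sum_i\ell_ic_i(t,X_t,\vv^i_t)\Big)\ud t+g(X_T)-\sum_{\tau_n<T}P_{I_n}(\tau_n)\Big],
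\end{equation}
where $P_i(t)=\pp_i(1-e^{-\ell_i(T-t)})$. Without a cap, this is an ordinary impulse control problem for the jump-diffusion $(X,\vv)$, in which an impulse changes one coordinate of $\vv$ at cost $P_i(t)$. Let $V(t,x,\vv)$ be its value function, with fees counted only for new orders. Then $v_\infty=V(0,x_0,0)$, and
\begin{equation}\label{eq:switch}
V(t,x,\vv)\ge V(t,x,\vv')-\sum_{i:\,\vv_i\ne\vv'_i}P_i(t).
\end{equation}
We also let $\bar v(t,x)$ be the value function when there are no fees and the executed volumes are arbitrary predictable $\Uc$-valued processes. This describes an agent who chooses each size at the moment of execution. Clearly $v_K\le v_\infty\le\bar v(0,x_0)$.

For $V$ and $\bar v$ we use the classical dynamic programming principle (DPP); see \cite{FS,OSbook}, and \cite[Theorem 3.1]{BHS} for the capped problem. It states that, for any stopping time $\theta\le T$, the value is the supremum of the expected payoff in \eqref{eq:Jcomp} accrued up to $\theta$, plus the value at the state reached at $\theta$.

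\begin{lemma}\label{lem:reg}
The functions $V$ and $\bar v$ are bounded, $1/2$-H\"older in $t$, and Lipschitz in their other arguments. Under \textup{(H2)}, $\bar v$ is Lipschitz in $t$, and $x\mapsto\bar v(t,x)+C|x|^2$ is convex for every $t$.
\end{lemma}

\begin{proof}
Boundedness is clear. If we describe each order by the volume that it leaves on its level, the same controls can be used from any initial $(x,\vv)$. Gronwall's lemma then gives the Lipschitz bounds.

For $\bar v$, the H\"older bound follows from the DPP on $[t,t+h]$. For $V$, submitting nothing on $[t,t+h]$ gives $V(t,x,\vv)\ge V(t+h,x,\vv)-C\sqrt h$. Conversely, with probability $1-O(h)$ no clock rings on $[t,t+h]$. In that case, since $P_i$ is nonincreasing, \eqref{eq:switch} shows that $V(t+h,X_{t+h},\vv_{t+h})$ minus the accrued fees is at most $V(t+h,X_{t+h},\vv)$. This gives the reverse inequality.

Assume (H2) and fix the controls. The usual estimates give $\|X^{x+y}_s-X^x_s\|_{L^4}\le C|y|$ and $\|X^{x+y}_s+X^{x-y}_s-2X^x_s\|_{L^2}\le C|y|^2$. Hence the payoff plus $C|x|^2$ is convex, and so is its supremum. Finally, shifting the controls in time by $h$ perturbs the coefficients by $O(h)$ and changes the horizon by $h$. Both changes cost $O(h)$, the second because $g$ has a Lipschitz gradient.
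\end{proof}

\section{Sharp Rates in the Number of Pending Orders}\label{sec:rates}

\subsection{Positive Fees}

\begin{theorem}\label{thm:fee}
Suppose that $\pp_i>0$ for every $i$.
\begin{enumerate}
\item Under \textup{(H1)}, for all $K\ge1$,
\[
v_\infty-v_K\le\begin{cases}Ce^{-cK^2}&\text{if }N=1,\\ C^KK^{-K/(N-1)}&\text{if }N\ge2.\end{cases}
\]
\item For every choice of $T$, $N$, $(\ell_i)$ and $(\pp_i)$, there is a model with $d=1$, $b=0$ and $\sigma=1$ that satisfies \textup{(H1)} and \textup{(H2)} and in which, for all $K\ge1$,
\[
v_\infty-v_K\ge\begin{cases}ce^{-CK^2}&\text{if }N=1,\\ c^KK^{-K/(N-1)}&\text{if }N\ge2.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}See Appendices \ref{app:feeup} and \ref{app:feelow}.\end{proof}

The upper bound rests on one observation: a nearly optimal agent does not pay twice on the same level while the state hardly moves. The cap can therefore bind only after many oscillations of the diffusion, whose number has a Gaussian tail, or after many rings, whose number has a Poisson tail. A ring may trigger $N$ orders, but it also clears its own level, so about $K/(N-1)$ rings are needed.

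For the lower bound it is not enough to find paths on which the uncapped optimum uses many orders, because a capped agent who skips an amendment also saves its fee. The example is built around an explicit potential that accounts exactly for these savings.

\subsection{No Per-Order Fees}

\begin{theorem}\label{thm:nofee}
Suppose that $\pp_i=0$ for every $i$.
\begin{enumerate}
\item Under \textup{(H1)}, $v_\infty=\bar v(0,x_0)$ and $v_\infty-v_K\le CK^{-1/2}$. If \textup{(H2)} also holds, then $v_\infty-v_K\le CK^{-1}$.
\item For every choice of $T$, $N$ and $(\ell_i)$, each of these two bounds is attained, up to a constant factor, by a model in its class with $d=1$, $b=0$ and $\sigma=1$.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendices \ref{app:nofeeup} and \ref{app:nofeelow}.\end{proof}

The rate $K^{-1}$ does not require the best order size to be unique or continuous in the state. Some modulus of continuity for the cost is essential, however. If $c_i$ is merely continuous, the example in Appendix \ref{app:nofeelow} shows that convergence can be arbitrarily slow.

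\section{The CEX-DEX Trading Problem}\label{sec:cex}

\subsection{Model Setup}

We take the model of \cite[Section 4]{BHS} and linearize the pool by freezing its impact coefficient at a constant $\psi>0$. The CEX price, the DEX price and the inventory follow
\[
\ud S_t=\sigma^S\ud W^S_t,\qquad
\ud Z_t=\kappa(S_t-Z_t)\ud t+\sigma^Z\ud W^Z_t+\psi\sum_i\vv^i_{t-}\ud N^i_t,\qquad
\ud Q_t=\nu_t\ud t+\sum_i\vv^i_{t-}\ud N^i_t .
\]
In \eqref{eq:J} we set $f=-\nu(s+k\nu)-\phi q^2$, $g=qs-\Xi q^2$ and $c_i=\xi(z+\psi\xi/2)$. All these parameters are positive. Volumes may be any real numbers, subject to $\E\int_0^T(\nu_t^2+|\vv_t|^2)\ud t<\infty$. This model is not covered by (H1), and we treat it directly.

Write $D=S-Z$, $X=(Q,D)^\top$ and $\sigma B=\sigma^SW^S-\sigma^ZW^Z$, where $\sigma>0$ and $B$ is a standard Brownian motion. An execution moves $X$ in the direction $\zeta=(1,-\psi)^\top$. With $A=\operatorname{diag}(0,-\kappa)$, consider the Riccati equation
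\begin{equation}\label{eq:ric}
-H'=AH+HA+\operatorname{diag}\Big(\phi,\frac\kappa\psi\Big)-\frac{He_1e_1^\top H}{k}-\Lambda\frac{H\zeta\zeta^\top H}{\zeta^\top H\zeta},\qquad H(T)=\operatorname{diag}\Big(\Xi,\frac1{2\psi}\Big).
\end{equation}
We put
\[
a(t)=\zeta^\top H(t)\zeta,\qquad \nu^*_t=-\frac{e_1^\top H(t)X_t}{k},\qquad \xi^*_t=-\frac{\zeta^\top H(t)X_t}{a(t)},\qquad \gamma(t)=\frac{\sigma^2(\zeta^\top H(t)e_2)^2}{6a(t)} .
\]

\begin{proposition}\label{prop:lq}
Equation \eqref{eq:ric} has a smooth, positive definite solution on $[0,T]$. Let $\bar v$ be the value without fees when sizes are chosen at execution. Then every strategy satisfies
\begin{equation}\label{eq:loss}
\bar v-J(\alpha)=\E\int_0^T\Big(k(\nu_t-\nu^*_t)^2+a(t)\sum_i\ell_i(\vv^i_t-\xi^*_t)^2\Big)\ud t+\E\sum_{\tau_n<T}P_{I_n}(\tau_n).
\end{equation}
\end{proposition}

\begin{proof}
Solve \eqref{eq:ric} backwards from $T$. While $H$ is positive definite, it is bounded above by the solution of the equation without the last two terms. We also have $Hyy^\top H\le(y^\top Hy)H$ for every vector $y$. Thus $-H'\ge AH+HA-CH$, which keeps $H$ uniformly positive definite. So the solution exists on $[0,T]$.

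An execution of volume $\xi$, marked at the price $S$, earns $\xi D_{t-}-\psi\xi^2/2=(D_{t-}^2-D_t^2)/(2\psi)$. It\^o's formula for $QS$ and $D^2$ therefore gives
\begin{equation}\label{eq:lq}
J(\alpha)=Q_0S_0+\frac{D_0^2+\sigma^2T}{2\psi}-\E\Big[\int_0^T\Big(k\nu_t^2+\phi Q_t^2+\frac\kappa\psi D_t^2\Big)\ud t+X_T^\top H(T)X_T+\sum_{\tau_n<T}P_{I_n}(\tau_n)\Big].
\end{equation}
Applying It\^o's formula to $X^\top HX$ and completing the squares gives \eqref{eq:loss} with some constant in place of $\bar v$. The same computation holds for arbitrary predictable volumes. The feedback $(\nu^*,\xi^*)$ then shows that the constant is $\bar v$.
\end{proof}

\subsection{The First-Order Cost of the Cap}

Fix $\varpi\in[0,\infty)^N$ and let the fees be $\pp_i=\varpi_i/K^2$. We write $\varpi_i(t)=\varpi_i(1-e^{-\ell_i(T-t)})=K^2P_i(t)$. Let $(\Nc_t)$ be the filtration of the clocks, and let $L^i_t$ be the last ring of clock $i$ in $[0,t]$, or $0$ if there is none. For nonnegative $(\Nc_t)$-progressive processes $r=(r^1,\dots,r^N)$, and with $0/0=0$, define
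\[
\Cc(r)=\E\int_0^T\sum_i\Big(\frac{\ell_i\gamma(t)}{r^i_t}+\varpi_i(t)r^i_t\Big)\ud t,\qquad
w(\varpi)=\inf\Big\{\Cc(r):\ \sum_i\int_{L^i_t}^tr^i_s\,\ud s\le1\ \text{ for all }t\le T\Big\}.
\]
Here $Kr^i_t$ stands for the rate at which level $i$ is amended, and the constraint is the cap. Constant rates show that $w(\varpi)<\infty$. Since $\gamma(T)>0$, the Cauchy--Schwarz inequality on the event that no clock rings shows that $w(\varpi)>0$.

\begin{theorem}\label{thm:lq}
In the model of this section, with $\pp_i=\varpi_i/K^2$, we have $\lim_{K\to\infty}K(\bar v-v_K)=w(\varpi)$.
\end{theorem}

\begin{corollary}\label{cor:lq}
In the same model, the following hold.
\begin{enumerate}
\item Without fees, $K(v_\infty-v_K)\to w(0)$. If $N=1$, then
\[
w(0)=\Upsilon(0)+\ell_1\int_0^T\Upsilon(t)\ud t,\qquad \Upsilon(t)=\ell_1\Big(\int_t^Te^{-\ell_1(s-t)/2}\sqrt{\gamma(s)}\,\ud s\Big)^2 .
\]
\item Let $\pp_i=\varpi_i/K^2$ with every $\varpi_i>0$, and let $v_\infty$ be the uncapped value with these fees. Then
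\[
K(v_\infty-v_K)\to w(\varpi)-w_\infty(\varpi),\qquad w_\infty(\varpi)=2\sum_i\int_0^T\sqrt{\ell_i\gamma(t)\varpi_i(t)}\,\ud t .
\]
The limit is zero if and only if $K\ge K^\star$, where
\begin{equation}\label{eq:Kstar}
K^\star=\sum_{i=1}^N\int_0^T\sqrt{\frac{\ell_i\,\gamma(t)}{\pp_i\,(1-e^{-\ell_i(T-t)})}}\;\ud t .
\end{equation}
In this scaling the ratio $K^\star/K$ does not depend on $K$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:lq} and Corollary \ref{cor:lq}]See Appendix \ref{app:lq}.\end{proof}

The proof also produces strategies that come arbitrarily close to the first-order optimum. The agent trades at speed $\nu^*$ on the CEX and resets level $i$ to $\xi^*$ each time $B$ has moved by $(Kr^i)^{-1/2}$. With one level and no fee, the optimal rate is proportional to $e^{-\ell_1(t-L^1_t)/2}\sqrt{\gamma(t)}$ between rings. The exponential factor means that the agent saves slots as an order ages.

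\section{Conclusions}

For bounded Lipschitz data and netted execution, we found the worst-case cost of allowing only $K$ pending orders. When every order pays a fee, this cost decays faster than exponentially, at a rate that depends on the number of priority levels. When no order pays a fee, it can decay only polynomially in the worst case. For a linearized pool, we resolved the transition between the two regimes to first order, at fees of order $K^{-2}$. The lower bounds of Section \ref{sec:rates} are worst-case statements, and a particular model may converge faster. That section does not cover menus in which only some levels are free, and we do not treat the exact constant-product pool.

\appendix

\section{Proofs of the Results in Section \ref{sec:rates}}

\subsection{Upper Bound with Positive Fees}\label{app:feeup}

The effective fee $P_i(t)$ vanishes at $T$, so we measure differences of values in units of $T-t$.

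\begin{lemma}\label{lem:equi}
The functions
\[
(t,x)\longmapsto\frac{V(t,x,\vv)-V(t,x,\vv')+P_i(t)}{T-t},\qquad \vv,\vv'\in\Uc^N,\quad 1\le i\le N,
\]
are uniformly equicontinuous on $[0,T)\times\R^d$.
\end{lemma}

\begin{proof}
The term $P_i(t)/(T-t)$ is smooth up to $T$, and away from $T$ the claim follows from Lemma \ref{lem:reg}. Put
\[
\varphi_i(x,\xi)=g(\Gamma(T,x,\xi))-c_i(T,x,\xi),\qquad m_i(x,\xi)=\max\Big\{\varphi_i(x,\xi),\ \max_{\xi'\in\Uc}\varphi_i(x,\xi')-\pp_i\Big\}.
\]
The $m_i$ are Lipschitz. It therefore suffices to find a function $U$ such that, with $h=T-t$ and uniformly in $(x,\vv)$,
\begin{equation}\label{eq:exp}
V(t,x,\vv)=U(t,x)+h\sum_i\ell_im_i(x,\vv_i)+O(h^{3/2}).
\end{equation}

Use the payoff in the form \eqref{eq:J}, and split according to the number of rings in $(t,T]$. If there is none, the payoff depends neither on $\vv$ nor on the orders. Let $U(t,x)$ be the supremum over $\nu$ of the contribution of this event. Two or more rings have probability $O(h^2)$, and the payoff is bounded above.

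With probability $\ell_ih+O(h^2)$ there is exactly one ring, of clock $i$. The executed volume then either equals $\vv_i$ or has cost at least one fee. So the payoff is at most $m_i(x,\vv_i)+C(h+\sup_{s\in[t,T]}|Y_s-Y_t|)$, and given the clocks the error term has mean $O(\sqrt h)$. This proves the upper bound in \eqref{eq:exp}.

For the lower bound, submit at time $t$ the orders, at most one per level, that achieve the maxima defining the $m_i$. Submit nothing else, and take $\nu$ nearly optimal for $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fee}(1)]
Let $\varepsilon,\delta>0$, and let $\alpha$ be an uncapped strategy with $J(\alpha)\ge v_\infty-\varepsilon$.

\emph{Step 1: waste.} Orders submitted at the same instant are processed one at a time, after any execution at that instant. Let $\vv^{n,-}$ and $\vv^{n,+}$ be the volumes just before and just after order $n$. For $\tau_n<T$, define its waste by
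\[
\lambda_n=V(\tau_n,X_{\tau_n},\vv^{n,-})-V(\tau_n,X_{\tau_n},\vv^{n,+})+P_{I_n}(\tau_n).
\]
By \eqref{eq:switch}, $\lambda_n\ge0$. The accrued payoff plus $V(t,X_t,\vv_t)$ drops by $\lambda_n$ at order $n$. By the DPP, its expectation does not increase between consecutive orders. Summing over the first $m$ orders and letting $m\to\infty$ gives
\begin{equation}\label{eq:waste}
\E\sum_n\lambda_n\le v_\infty-J(\alpha)\le\varepsilon .
\end{equation}

\emph{Step 2: cells.} By concavity, $P_i(t)/(T-t)\ge p_*:=\min_jP_j(0)/T>0$. Choose $\eta>0$ so that the functions in Lemma \ref{lem:equi} vary by at most $p_*/(2N+2)$ when $|t-t'|+|x-x'|\le2\eta$. Extend $Y$ as a constant after $T$, and set
\[
\vartheta_0=0,\qquad\vartheta_{j+1}=\inf\{t>\vartheta_j:\ t-\vartheta_j+|Y_t-Y_{\vartheta_j}|\ge\eta\},\qquad M=\#\{j\ge1:\vartheta_j\le T\}.
\]
Since $b$ and $\sigma$ are bounded, the exponential martingale inequality gives $\P(\vartheta_{j+1}-\vartheta_j\le h\mid\Gc_{\vartheta_j})\le Ce^{-c/h}$. If $M\ge n$, then at least half of the first $n$ gaps are at most $2T/n$. A union bound over these sets of gaps gives, for large $n$,
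\begin{equation}\label{eq:gauss}
\P(M\ge n)\le2^n\big(Ce^{-cn}\big)^{n/2}\le Ce^{-cn^2}.
\end{equation}
After enlarging $C$, the final bound holds for all $n$. The times $\vartheta_j$ and the rings cut $[0,T)$ into intervals, closed on the left, which we call cells. Within a cell, $|t-t'|+|X_t-X_{t'}|\le2\eta$.

\emph{Step 3: a level is rarely used twice in a cell.} Let $F$ be the event that, before time $T-\delta$, two orders $n<n'$ of the same level fall in the same cell. On $F$, choose such a pair with $n'-n$ minimal. The levels $I_n,\dots,I_{n'-1}$ are then distinct, so $n'-n\le N$. No execution separates these orders, so $\vv^{j,+}=\vv^{j+1,-}$ for $n\le j<n'$.

Replace each point $(\tau_j,X_{\tau_j})$ by $(t,x)=(\tau_n,X_{\tau_n})$. The values telescope, and
\[
\sum_{j=n}^{n'}\frac{\lambda_j}{T-\tau_j}\ \ge\ \frac{V(t,x,\vv^{n,-})-V(t,x,\vv^{n',+})+\sum_{j=n}^{n'}P_{I_j}(t)}{T-t}-\frac{p_*}2\ \ge\ \frac{P_{I_{n'}}(t)}{T-t}-\frac{p_*}2\ \ge\ \frac{p_*}2 .
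\]
The second inequality is \eqref{eq:switch}, because $\vv^{n,-}$ and $\vv^{n',+}$ differ only on the levels $I_n,\dots,I_{n'-1}$. Thus $\sum_j\lambda_j\ge p_*\delta/2$ on $F$, and \eqref{eq:waste} gives $\P(F)\le2\varepsilon/(p_*\delta)$.

\emph{Step 4: truncation.} Off $F$, at any time $t<T-\delta$, level $i$ holds at most one order from each cell since its own last ring. This is at most $1+M+\bar N$ orders. For the level that rang last it is at most $1+M$, and the same holds for every level if none has rung yet. The number of pending orders is therefore at most
\[
\hat K:=N(1+M)+(N-1)\bar N .
\]

Let $\alpha'$ use the same $\nu$, but drop the first order that would violate the cap and all later ones. Let $\theta$ be the time of that order. Dropping orders lowers the fees, and under both strategies $\E[|g(X_T)-g(X_\theta)|\mid\Gc_\theta]\le C\sqrt{T-\theta}$ on $\{\theta<T\}$. Hence
\[
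v_\infty-v_K\le\varepsilon+C\,\E\big[\sqrt{T-\theta}\,\one_{\{\theta<T\}}\big]\le\varepsilon+C\sqrt\delta+C\P(F)+C\P(\hat K>K).
\]

If $N=1$, then $\P(\hat K>K)\le Ce^{-cK^2}$ by \eqref{eq:gauss}. If $N\ge2$ and $K$ is large, put $n=\lceil(K-N-NK^{2/3})/(N-1)\rceil$. Then
\[
\P(\hat K>K)\le\P(M\ge K^{2/3})+\P(\bar N\ge n)\le Ce^{-cK^{4/3}}+(e\Lambda T/n)^n\le C^KK^{-K/(N-1)} .
\]
These bounds do not depend on $\alpha$, $\varepsilon$ or $\delta$. Let $\varepsilon\to0$ and then $\delta\to0$. Small values of $K$ are absorbed in the constant.
\end{proof}

\subsection{Lower Bound with Positive Fees}\label{app:feelow}

\begin{proof}[Proof of Theorem \ref{thm:fee}(2)]
\emph{Step 1: the model.} Take $x_0=0$, $g=0$ and $\Gamma(t,x,\xi)=x+\pi\xi$. An execution of volume $\pm1$ then reverses the sign of $\cos X$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,-\frac12]$ and $\chi=0$ on $[0,\infty)$. Define
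\[
u(x,\xi)=1-|\xi|+\xi^+\chi(\cos x)+\xi^-\chi(-\cos x),\qquad
R(x,\xi)=1-|\xi|+\big((-\xi\cos x-\tfrac12)^+\big)^2 .
\]
Then $0\le u\le1$, $u(x,0)=1$ and $R\ge0$. Consider the potential
\[
\Psi(t,x,\vv)=-\sum_iP_i(t)\,u(x,\vv_i).
\]
It vanishes at $T$, and an order on level $i$ raises it by at most $P_i(t)$.

Let $\mathcal A$ be the generator of $(t,X,\vv)$ between orders. With $u$ and $u_{xx}$ evaluated at $(x,\xi)$, put
\[
\Theta_i(t,x,\xi)=P_i'u+\tfrac12P_iu_{xx}+\ell_iP_i(1-u)+(\Lambda-\ell_i)P_i\big(u(x+\pi,\xi)-u\big).
\]
A direct computation gives
\[
\mathcal A\Psi+\sum_i\Theta_i(t,x,\vv_i)=\sum_i\sum_{j\ne i}\ell_jP_i\big(u(x+\pi,\vv_i)-u(x+\pi\vv_j,\vv_i)\big).
\]
The function $u$ is Lipschitz and $2\pi$-periodic in $x$. So the right side is bounded in absolute value by $C_0\sum_j(1-|\vv_j|)$, for some constant $C_0$. Now set
\[
G_i=\Theta_i-C_0(1-|\xi|)-R,\qquad f(t,x)=\sum_iG_i(t,x,0),\qquad c_i(t,x,\xi)=\frac{G_i(t,x,0)-G_i(t,x,\xi)}{\ell_i}.
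\]
These data satisfy (H1) and (H2). The running payoff in \eqref{eq:Jcomp} is $\sum_iG_i(t,x,\vv_i)$, and
\[
\mathcal A\Psi+\sum_iG_i(t,x,\vv_i)\le-\sum_iR(x,\vv_i),\qquad\text{with equality if every }|\vv_j|=1 .
\]

\emph{Step 2: the uncapped value.} By Dynkin's formula, every strategy satisfies
\begin{equation}\label{eq:ver}
J(\alpha)\le\Psi(0,0,0)-\E\int_0^T\sum_iR(X_t,\vv^i_t)\ud t .
\end{equation}
Consider the following strategy. At time $0$ and at each ring of clock $i$, post on level $i$ a volume $\pm1$ such that $\vv^i\cos X\ge0$. Reverse this volume whenever $\vv^i\cos X\le-\frac12$. There are finitely many orders, and each takes $u$ from $1$ to $0$, so it raises $\Psi$ by exactly $P_i(t)$. Moreover $|\vv^i_t|=1$ and $R(X_t,\vv^i_t)=0$ for all $t<T$. Equality therefore holds in \eqref{eq:ver}, and $v_\infty=\Psi(0,0,0)$.

For an arbitrary strategy, let
\[
\Sigma=\int_0^T\sum_iR(X_t,\vv^i_t)\ud t+\int_0^T(1-|\vv^1_{t-}|)\ud N^1_t\ \ge0 .
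\]
Since $1-|\xi|\le R$, inequality \eqref{eq:ver} gives $\E\Sigma\le(1+\ell_1)(v_\infty-J(\alpha))$.

\emph{Step 3: an event that exhausts the cap.} Let $n=K$ if $N=1$, and $n=\lfloor K/(N-1)\rfloor$ if $N\ge2$. Put $\Delta=T/(2n+1)$ and $\Ic_j=[2j\Delta,(2j+1)\Delta]$ for $0\le j\le n$.

If $N=1$, let $\varphi$ equal $j\pi$ on $\Ic_j$ and be linear in the gaps. Let $E$ be the event that the clock does not ring in $[0,T]$ and $\sup_{[0,T]}|W-\varphi|\le\frac1{10}$. The Cameron--Martin formula, symmetry and Jensen's inequality give
\[
\P(E)\ge c\exp\Big(-\frac12\int_0^T\varphi'(t)^2\ud t\Big)\ge ce^{-CK^2}.
\]

If $N\ge2$, let $E$ be the event that clock $1$ rings exactly once in each of the $n$ gaps, there is no other ring in $[0,T]$, and $\sup_{[0,T]}|W|\le\frac1{10}$. Then
\[
\P(E)=c\,(\ell_1\Delta)^n\ge c^KK^{-K/(N-1)} .
\]

Let $\alpha$ respect the cap. We claim that $\Sigma\ge\min(1,\Delta)/100$ on $E$. Suppose not. In both cases, $X$ is then within $\frac1{10}+\frac\pi{100}$ of $j\pi+2\pi\mathbb Z$ on $\Ic_j$, so $(-1)^j\cos X\ge0.99$ there. Each $\Ic_j$ also contains a time at which $\sum_iR(X,\vv^i)<\frac1{100}$. At that time $|\vv^i|>0.99$ and $\vv^i\cos X>-0.6$ for every $i$, which forces $\vv^i$ to have the sign $(-1)^j$.

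Every level whose clock does not ring thus accumulates at least $n+1$ pending orders. This makes $K+1$ orders if $N=1$, and $(N-1)(n+1)>K$ orders if $N\ge2$. The contradiction proves the claim. Hence $v_\infty-v_K\ge c\min(1,\Delta)\P(E)$, and the factor $\min(1,\Delta)\ge c/K$ is absorbed in the constants.
\end{proof}

\subsection{Upper Bounds without Fees}\label{app:nofeeup}

\begin{proof}[Proof of Theorem \ref{thm:nofee}(1)]
\emph{Step 1: reduction to tracking.} Define
\[
F_i(t,x,\xi)=\bar v(t,\Gamma(t,x,\xi))-c_i(t,x,\xi),\qquad\Phi_i=\max_{\xi\in\Uc}F_i,\qquad\rho^i_t=\Phi_i(t,X_t)-F_i(t,X_t,\vv^i_t).
\]
We call $\rho^i\ge0$ the regret on level $i$. To \emph{refresh} the level is to submit the order that sets $\vv^i$ to the largest maximizer of $F_i(t,X_t,\cdot)$.

Let $\theta$ be the first ring after $t$. By the DPP and compensation,
\[
\bar v(t,x)\le\sup_\nu\E\Big[\int_t^{\theta\wedge T}\Big(f(s,X_s,\nu_s)+\sum_i\ell_i\Phi_i(s,X_s)\Big)\ud s+g(X_T)\one_{\{\theta>T\}}\Big].
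\]
Before $\theta$ the state does not depend on the orders. So if $\nu$ is $\varepsilon$-optimal on the right, then for any orders
\[
\bar v(t,x)\le\varepsilon+\E\Big[\int_t^{\theta\wedge T}\Big(f-\sum_i\ell_ic_i+\sum_i\ell_i\rho^i_s\Big)\ud s+\bar v(\theta\wedge T,X_{\theta\wedge T})\Big].
\]
Use such a $\nu$ from time $0$ and again after each ring. It can be chosen measurably, by continuity in $(t,x)$. Summing over the rings, we find that any rule for the orders satisfies
\begin{equation}\label{eq:regret}
\bar v(0,x_0)-J(\alpha)\le\varepsilon(1+\Lambda T)+\sum_i\ell_i\,\E\int_0^T\rho^i_t\,\ud t .
\end{equation}
The two rules below use at most $K$ orders in total, and their bounds do not depend on $\varepsilon$.

\emph{Step 2: Lipschitz data.} We may assume $K\ge2N$. Let $m=\lfloor K/(2N)\rfloor$, and refresh every level at the times $jT/m$, $0\le j<m$, and at the first $m$ rings. Suppose $\bar N\le m$. By Lemma \ref{lem:reg}, $\rho^i_t$ is then at most $Cm^{-1/2}$ plus $C$ times the oscillation of $Y$ on the grid interval containing $t$. Since $\P(\bar N>m)\le\Lambda T/m$, we get $\E\rho^i_t\le Cm^{-1/2}$. By \eqref{eq:regret}, $\bar v(0,x_0)-v_K\le CK^{-1/2}$. In particular $v_\infty=\bar v(0,x_0)$.

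\emph{Step 3: under \textup{(H2)}, the regret removed is bounded on average.} Fix a level $i$ and a strategy whose orders are all refreshes. We claim that there is a constant $C_1\ge\sup\rho^i$ such that, for every stopping time $\theta$,
\begin{equation}\label{eq:drops}
\E\big[\text{total regret removed by refreshes of level $i$ from $\theta$ on}\bigm|\Gc_\theta\big]\le C_1 .
\end{equation}

Cut $[\theta,T]$ at the rings and at the refreshes of level $i$. On a piece $[s,s')$ the volume is a constant $\xi$. By Lemma \ref{lem:reg} and (H2), $F_i$ is Lipschitz in $(t,x)$ and $F_i+C|x|^2$ is convex in $x$. So there is a bounded $\Gc_s$-measurable vector $y$ with
\[
F_i(s',X_{s'-},\xi)-F_i(s,X_s,\xi)\ge y^\top(Y_{s'}-Y_s)-C|Y_{s'}-Y_s|^2-C(s'-s).
\]
The conditional mean of the right side is at least $-C\,\E[s'-s\mid\Gc_s]$. The increments of $\Phi_i(t,X_t)$ over the pieces telescope, up to one bounded jump per ring. Hence the increments of $\rho^i$ over the first $m$ pieces have total conditional mean at most $C$, for every $m$. Now $\rho^i$ is bounded, and its only other changes are bounded jumps at rings and drops at refreshes. Letting $m\to\infty$ proves \eqref{eq:drops}.

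\emph{Step 4: a doubling rule.} Put $\delta_j=2^j\cdot10C_1N/K$ for $j\ge0$. Each level runs through stages $0,1,2,\dots$. In stage $j$ it is refreshed as soon as its regret is at least $\delta_j$, and the stage ends after $\lceil4C_1/\delta_j\rceil$ refreshes.

A stage with $\delta_j>C_1$ has no orders, and any other stage has at most $5C_1/\delta_j$. So each level uses at most $10C_1/\delta_0=K/N$ orders. A completed stage removes a regret of at least $4C_1$. By \eqref{eq:drops} and Markov's inequality, stage $j$ is therefore reached with probability at most $4^{-j}$. Hence $\E\rho^i_t\le\sum_j4^{-j}\delta_j=2\delta_0$, and \eqref{eq:regret} gives $v_\infty-v_K\le C/K$.
\end{proof}

\subsection{Lower Bounds without Fees}\label{app:nofeelow}

\begin{proof}[Proof of Theorem \ref{thm:nofee}(2)]
Let $\omega$ be continuous and nondecreasing with $\omega(0)=0$. Let $\mu:\R\to\Uc$ be smooth and compactly supported, with $\mu(x)=x$ on $[-\frac12,\frac12]$. Take $x_0=0$, $\Gamma(t,x,\xi)=x$, $f=g=0$ and
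\[
c_i(t,x,\xi)=\omega(|\xi-\mu(x)|)-\omega(|\mu(x)|).
\]
Then $X=W$. Without a cap, the volumes can be reset to $\mu(W)$ at every ring and on an arbitrarily fine grid. It follows that
\[
v_\infty-J(\alpha)=\sum_i\ell_i\,\E\int_0^T\omega(|\vv^i_t-\mu(W_t)|)\ud t .
\]

Choose $T_0\in(0,T]$ with $\P(\sup_{[0,T_0]}|W|>\frac12)\le\frac18$, and cut $[0,T_0]$ into $2K$ open intervals of length $\Delta$. Call an interval good if it has two properties. First, $|W|\le\frac12$ on it. Second, for every $\xi$, we have $|W_t-\xi|\ge c_0\sqrt\Delta$ on at least half of it. By scaling, the probability of the second property depends only on $c_0$. It tends to $1$ as $c_0\to0$, because the occupation measure of $W$ has no atoms. Fix $c_0$ so that each interval is bad with probability at most $\frac14$.

With probability $e^{-\Lambda T}$, independently of $W$, no clock rings. A capped strategy then submits at most $K$ orders, so $\vv^1$ is constant on at least $K$ intervals. The expected number of bad intervals is at most $K/2$. Therefore
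\[
v_\infty-v_K\ge\ell_1e^{-\Lambda T}\cdot\frac K2\cdot\frac\Delta2\cdot\omega\big(c_0\sqrt\Delta\big)\ge c\,\omega\big(cK^{-1/2}\big).
\]
The choice $\omega(y)=y$ satisfies (H1), and $\omega(y)=y^2$ satisfies (H1) and (H2). A function $\omega$ that tends to $0$ slowly enough makes the convergence as slow as we wish.
\end{proof}

\section{Proofs of the Results in Section \ref{sec:cex}}\label{app:lq}

Between rings, $\xi^*$ is a continuous semimartingale. Its drift is bounded by $C(|X_t|+|\nu_t|)$, and its quadratic variation is $\beta(t)\ud t$, where $\beta=6\gamma/a$ is deterministic and smooth.

Fix $\eta\in(0,\frac14)$, put $\eta'=\eta/(NT)$, and cut $[0,T)$ into equal intervals $\Ic_j=[j\Delta,(j+1)\Delta)$. Let $\Omega_j$ be the event that no clock rings in $\Ic_j$. The constants $C$ below do not depend on $\eta$ or $\Delta$. Terms written $O(\cdot)$ or $o(\cdot)$ refer to $K\to\infty$ with $\eta$ and $\Delta$ fixed.

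\subsection{Discretizing the Limit Problem}

A \emph{schedule} is a family of nonnegative, $\Nc_{(j+1)\Delta}$-measurable variables $m^i_j$. It is \emph{feasible} if $\sum_i\sum_{j:\,\Ic_j\subset[L^i_t,t]}m^i_j\le1$ for all $t$. Its cost is
\[
\Cc_\Delta(m)=\E\sum_{i,j}\one_{\Omega_j}\Big(\frac{\ell_i\gamma(j\Delta)\Delta}{\eta'+m^i_j/\Delta}+\varpi_i((j+1)\Delta)\,m^i_j\Big).
\]

\begin{lemma}\label{lem:sched}
Given a schedule, let $r^i_t=\eta'+(1-2\eta)m^i_j/\Delta$ if $t\in\Ic_{j+1}$ and no clock rings in $[j\Delta,t]$, and let $r^i_t=\eta'$ otherwise. Then $r$ is $(\Nc_t)$-progressive and
\[
\Cc(r)\le\frac{\Cc_\Delta(m)}{1-2\eta}+C\Big(\eta+\frac\Delta\eta\Big).
\]
If the schedule is feasible, then $r^i\le\eta'+1/\Delta$ and $\sum_i\int_{L^i_t}^tr^i_s\ud s\le1-\eta$ for all $t$.
\end{lemma}

\begin{proof}
If no clock rings in $\Ic_j\cup\Ic_{j+1}$, the integral of $\ell_i\gamma/r^i$ over $\Ic_{j+1}$ is at most $(1-2\eta)^{-1}$ times the first term of index $(i,j)$ in $\Cc_\Delta$, plus $C\Delta^2/\eta$. Otherwise, which has probability at most $2\Lambda\Delta$, the integral is at most $C\Delta/\eta$. The interval $\Ic_0$ contributes at most $C\Delta/\eta$. Since $\varpi_i(\cdot)$ is nonincreasing, the fee terms of $\Cc(r)$ exceed those of $\Cc_\Delta(m)$ by at most $C\eta$.

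Now let the schedule be feasible. Then $m^i_j\le1$ on $\Omega_j$. Also, $m^i_j$ contributes to $\int_{L^i_t}^tr^i_s\ud s$ only if $\Ic_j\subset[L^i_t,t]$. The sum of these integrals is thus at most $NT\eta'+1-2\eta=1-\eta$.
\end{proof}

\subsection{Lower Bound in Theorem \ref{thm:lq}}

It suffices to consider strategies with $\bar v-J(\alpha)\le1$. For these, \eqref{eq:lq} gives $\E\int_0^T(|X_t|+|\nu_t|)\ud t\le C$.

Let $n^i_j$ be the number of orders submitted on level $i$ during $\Ic_j$, and put $m^i_j=\E[n^i_j\mid\Nc_T]/K$. Later increments of the clocks are independent of $\Gc_{(j+1)\Delta}$, so $m$ is a schedule. All orders submitted on level $i$ during $[L^i_t,t]$ are pending at time $t$. Hence $m$ is feasible if $\alpha$ respects the cap.

For $\delta>0$, let $u_\delta(y)=\frac16\big(\delta^4-((\delta^2-y^2)^+)^2\big)$. This function is $C^1$ and piecewise $C^2$, and it satisfies
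\[
0\le u_\delta\le\frac{\delta^4}6,\qquad|u'_\delta|\le\delta^3,\qquad y^2+\tfrac12u''_\delta(y)\ge\frac{\delta^2}3 .
\]
Put $\beta_j=\int_{\Ic_j}\beta(t)\ud t$ and $y_t=\vv^i_t-\xi^*_t$. Intervals with $\beta_j=0$ can be ignored in what follows, since $\gamma$ vanishes on them.

Given $\Nc_T$, the process $B$ is still a Brownian motion. On $\Omega_j$, the process $y$ jumps in $\Ic_j$ only at orders of level $i$. It\^o's formula for $u_\delta(y_t)$ then gives, on $\Omega_j$ and for any positive $\Nc_T$-measurable $\delta$,
\[
\E\Big[\int_{\Ic_j}\beta y_t^2\,\ud t\Bigm|\Nc_T\Big]\ge\frac{\delta^2\beta_j}3-\frac{\delta^4}6(Km^i_j+1)-C\delta^3\,\E\Big[\int_{\Ic_j}(|X_t|+|\nu_t|)\ud t\Bigm|\Nc_T\Big].
\]
Choose $\delta^2=\beta_j/\big(K(m^i_j+\eta'\Delta)\big)$, which is $O(1/K)$. The right side is then at least
\[
\frac{\beta_j^2}{6K(m^i_j+\eta'\Delta)},
\]
up to an error of mean $O(K^{-3/2})$.

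Since $a$ and $\beta$ are Lipschitz,
\[
\frac{\inf_{\Ic_j}a}{\sup_{\Ic_j}\beta}\cdot\frac{\beta_j^2}6\ge\Delta^2\big(\gamma(j\Delta)-C\Delta\big).
\]
Also, an order on level $i$ in $\Ic_j$ costs at least $\varpi_i((j+1)\Delta)/K^2$. Inserting these bounds in \eqref{eq:loss} and applying Lemma \ref{lem:sched}, we obtain
\begin{equation}\label{eq:lowlq}
K(\bar v-J(\alpha))\ge\Cc_\Delta(m)-\frac{C\Delta}\eta-o(1)\ge(1-2\eta)\,\Cc(r)-C\Big(\eta+\frac\Delta\eta\Big)-o(1),
\end{equation}
uniformly in $\alpha$. If $\alpha$ respects the cap, then $\Cc(r)\ge w(\varpi)$. Letting $K\to\infty$, then $\Delta\to0$, then $\eta\to0$ gives $\liminf_KK(\bar v-v_K)\ge w(\varpi)$. \qed

\subsection{Upper Bound in Theorem \ref{thm:lq}}

Let $\hat r$ satisfy the constraint in the definition of $w(\varpi)$. The schedule $m^i_j=\int_{\Ic_j}\hat r^i_t\ud t$ is feasible, and Jensen's inequality gives $\Cc_\Delta(m)\le\Cc(\hat r)+C\Delta/\eta$. Let $r$ be given by Lemma \ref{lem:sched}. The grid times and the rings cut $[0,T)$ into at most $T/\Delta+\bar N$ pieces. On each piece, $r$ is constant and is known at the start.

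\emph{The strategy.} Take $\nu=\nu^*$. Reset level $i$ to $\xi^*$ at the start of each piece, and whenever $B$ has moved by $\delta=(Kr^i)^{-1/2}$ since the last reset of that level. If an order would violate the cap, stop submitting for good. Each volume is at most $C$ times the running maximum of $|X|$. Gronwall's lemma between rings then gives
\[
X^*:=\sup_{[0,T]}|X|\le C^{1+\bar N}\Big(1+\sup_{[0,T]}|B|\Big).
\]
So $X^*$ has moments of all orders, uniformly in $K$.

\emph{The cap rarely binds.} Given the clocks, the planned resets of level $i$ within a piece form a renewal process. Its gaps are distributed as $\delta^2$ times the exit time of Brownian motion from $[-1,1]$, which has mean $1$ and an exponential moment. Let $G$ be the event on which the following three statements hold:
\begin{itemize}
\item $\bar N\le K^{1/4}$;
\item on each level $i$, every piece of length $l$ has at most $Kr^il+K^{2/3}$ planned resets;
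\item on each level, the time since the last planned reset never exceeds $K^{-3/4}$.
\end{itemize}
Bernstein's inequality and a union bound show that $\P(G^c)$ decays faster than any power of $K$. On $G$, at most $(1-\eta)K+O(K^{11/12})$ orders are ever pending. So for large $K$ the cap does not bind on $G$. By the Cauchy--Schwarz inequality, $G^c$ contributes $o(1/K)$ to the integral in \eqref{eq:loss}.

\emph{The loss.} Let $z_t$ be the increment of $B$ since the last planned reset of level $i$. As $\xi^*_t$ is linear in $X_t$ with smooth coefficients, on $G$ we have
\[
|\vv^i_t-\xi^*_t|\le\sqrt{\beta(t)}\,|z_t|+CK^{-3/4}X^* .
\]
The function $(\delta^2z^2-z^4)/6$ is nonnegative on $[-\delta,\delta]$ and vanishes at $0$ and $\pm\delta$. By It\^o's formula, the conditional mean of $\int z_t^2\ud t$ over a piece of length $l$, given the clocks, is therefore at most $l\delta^2/6=l/(6Kr^i)$. In the same way, It\^o's formula for $z^2$ shows that the conditional mean number of resets in the piece is at most $1+Kr^il$.

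We have $a\beta=6\gamma$, the functions $\gamma$ and $\varpi_i(\cdot)$ vary by at most $C\Delta$ on a piece, and $\E\int_0^Tr^i_t\ud t\le1+\ell_iT$. So \eqref{eq:loss} gives
\[
\limsup_{K\to\infty}K(\bar v-v_K)\le\Cc(r)+\frac{C\Delta}\eta\le\frac{\Cc(\hat r)}{1-2\eta}+C\Big(\eta+\frac\Delta\eta\Big).
\]
Let $\Delta\to0$, then $\eta\to0$, and take the infimum over $\hat r$. \qed

\subsection{Proof of Corollary \ref{cor:lq}}

(1) Since $v_K\le v_\infty\le\bar v$, Theorem \ref{thm:lq} gives $v_\infty=\bar v$ and the stated limit.

Let $N=1$. The budget is then fully restored at time $0$ and at each ring. Suppose it is restored at time $t$. Given the past, the rate until the next ring is a deterministic function $r(s)$ with $\int_t^Tr(s)\ud s\le1$. Its expected cost until that ring is $\ell_1\int_t^Te^{-\ell_1(s-t)}\gamma(s)r(s)^{-1}\ud s$. By the Cauchy--Schwarz inequality the minimum is $\Upsilon(t)$, attained for $r(s)$ proportional to $e^{-\ell_1(s-t)/2}\sqrt{\gamma(s)}$. Summing over time $0$ and the rings gives the formula.

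(2) Without the constraint, $\Cc$ is minimized pointwise by $r^{*i}_t=\sqrt{\ell_i\gamma(t)/\varpi_i(t)}$, and its minimum is $w_\infty(\varpi)$. Note that $\sum_i\int_0^Tr^{*i}_t\ud t=K^\star/K<\infty$. If $K\ge K^\star$, then $r^*$ satisfies the constraint, so $w(\varpi)=w_\infty(\varpi)$.

Suppose instead that $K<K^\star$. On the event that no clock rings, the constraint gives $\sum_i\int_0^Tr^i_t\ud t\le1$. On that event, for every $\lambda>0$,
\[
\int_0^T\sum_i\Big(\frac{\ell_i\gamma(t)}{r^i_t}+\varpi_i(t)r^i_t\Big)\ud t\ge2\sum_i\int_0^T\sqrt{\ell_i\gamma(t)(\varpi_i(t)+\lambda)}\,\ud t-\lambda .
\]
At $\lambda=0$ the right side equals $w_\infty(\varpi)$ and has right derivative $K^\star/K-1>0$. The event has positive probability, and off it the left side is still at least $w_\infty(\varpi)$. Hence $w(\varpi)>w_\infty(\varpi)$.

It remains to prove that $K(\bar v-v_\infty)\to w_\infty(\varpi)$. The proof of \eqref{eq:lowlq} applies to uncapped strategies as well, with $\Cc(r)\ge w_\infty(\varpi)$. Indeed, finite expected fees make $m^i_j$ finite, except possibly on the last interval, which $r$ does not use and where we set $m^i_j=0$ at a cost of at most $C\Delta/\eta$. This gives the lower bound.

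For the upper bound, take an integer $n\ge K^\star/K$. Apply Theorem \ref{thm:lq} with the cap $nK$ and the same fees, written as $\pp_i=n^2\varpi_i/(nK)^2$. Then
\[
K(\bar v-v_\infty)\le K(\bar v-v_{nK})\longrightarrow\frac{w(n^2\varpi)}n=\frac{w_\infty(n^2\varpi)}n=w_\infty(\varpi).
\]
Subtracting this limit from the one in Theorem \ref{thm:lq} completes the proof. \qed

\end{document}
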